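# Soft-Max Policy Gradient Dynamics Are Unstable in Almost Every Fully Mixed Zero-Sum Game with at Least Three Actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a zero-sum game with a fully mixed equilibrium, the replicator dynamics are Lyapunov stable and Poincaré recurrent. Bernasconi et al. showed that the continuous-time soft-max policy gradient dynamics cannot be asymptotically stable at such an equilibrium, and asserted that they are recurrent. We prove that even Lyapunov stability fails, for all learning rates, in almost every zero-sum game with at least three actions per agent and a unique, fully mixed equilibrium. In these games, for every fixed $\varepsilon\in(0,1)$, a random trajectory starting within a small distance $\delta$ of the equilibrium reaches distance $\delta^\varepsilon$ in time $\Theta(\delta^{-2})$ with probability at least $1-\varepsilon$. With three actions, almost every trajectory leaves a fixed neighborhood of the equilibrium. We also prove that recurrence fails in almost every zero-sum game close to Rock-Paper-Scissors. In half of those games, an open set of trajectories spirals to the boundary, the time averages do not converge, and some agent has linear regret along a sequence of times.

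## KEYWORDS

Evolutionary Game Theory; Policy Gradient; Zero-Sum Games; Stability; Recurrence

## 1 INTRODUCTION

Continuous-time learning in zero-sum games is usually explained by two conservation laws. When the equilibrium is fully mixed, the Replicator Dynamics (RD) preserve a volume and an energy, and so do the other standard forms of regularized learning [9, 10, 12]. The volume prevents the equilibrium from attracting its neighbors, and the energy prevents them from escaping. Together they give Poincaré recurrence. Discrete-time multiplicative weights do move away from the equilibrium [3, 5], but this is an effect of the step size.

The Soft-max Policy Gradient Dynamics (SPGD) [15] describe agents who follow the gradient of their payoff with respect to their logits. Bernasconi et al. [4] compare SPGD with RD and find them similar in the interior of the strategy space. They show that no closed interior set is asymptotically stable for two populations [4, Theorem 5.7]. Their introduction also infers Poincaré recurrence from volume preservation. That inference needs trajectories to stay away from the boundary, and their Section 5.2 leaves convergence to the boundary as a possibility.

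The closest positive results are due to Flokas et al. [6]. For gradient play in parameterized bilinear games they find a conserved energy in two cases: when each agent has two actions, and when each action has parameters of its own. They deduce periodicity or recurrence under further conditions, and ask about more general parameterizations. The soft-max on three or more actions falls in neither case. On the negative side, Hennes et al. [8] report experiments in which time averages of SPGD miss the equilibrium of a biased Rock-Paper-Scissors (RPS) game, and in which regret against a scripted opponent is linear. Both observations are compatible with stability and recurrence.

**Original Contributions.** We consider two agents using exact gradients in continuous time, with arbitrary positive learning rates, in an $m\times m$ zero-sum game whose equilibrium is unique and fully mixed.

* For every $m\ge3$ and almost every such game, the equilibrium is not Lyapunov stable (Theorem 4.3). The threshold is exact, since for $m=2$ the energy of [6, Theorem 2] gives stability.
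* In the same games, most trajectories starting within distance $\delta$ reach any fixed power $\delta^\varepsilon$, $0<\varepsilon<1$, and the time this takes has exact order $\delta^{-2}$ (Theorem 4.4). For $m=3$ they reach a fixed distance, and almost no trajectory stays close forever (Theorem 4.5).
* For almost every $3\times3$ game near RPS, a set of trajectories of positive measure converges to the boundary (Theorem 5.2). Thus the recurrence asserted in [4] fails for typical small perturbations of that paper's own example. We do not decide the case of RPS itself.

The linearization at the equilibrium is a rotation, so the instability comes from non-linear terms. Detecting it from a cubic normal form is a classical method of Molchanov [11]. Hofbauer [9] studies the analogous stability question for RD in general bimatrix games. What is new here is a closed formula for the relevant terms of SPGD, and its consequences for typical trajectories. The escaping orbits near RPS follow the six-step cycle familiar from fictitious play [7, 14]. Their geometric growth in a volume-preserving system resembles exponential Fermi acceleration [13].

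## 2 PRELIMINARIES

**Game Theory.** The agents choose $\mathbf x,\mathbf y$ in the simplex $\Delta^m\subset\mathbb R^m$ and receive $\mathbf x^\top A\mathbf y$ and $-\mathbf x^\top A\mathbf y$. Let $\mathcal Z_m\subset\mathbb R^{m\times m}$ be the open set of games whose Nash equilibrium $(\mathbf x^*,\mathbf y^*)$ is unique and fully mixed. "Almost every" refers to Lebesgue measure.

An agent's regret at time $t$ is the cumulative payoff of its best fixed action minus its actual cumulative payoff. If $\bar{\mathbf x},\bar{\mathbf y}$ are the averages over $[0,t]$, the two regrets sum to
$$t\big(\max_j(A\bar{\mathbf y})_j-\min_k(A^\top\bar{\mathbf x})_k\big).\tag{1}$$

**Policy Gradient.** Let $\Psi(\mathbf x)=\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x^\top$. The first agent plays $x_j\propto e^{\theta_j}$ and follows $\dot\theta=\eta_1\Psi(\mathbf x)A\mathbf y$. The second does the same with payoffs $-A^\top\mathbf x$ and rate $\eta_2$. This gives SPGD:
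$$\dot{\mathbf x}=\eta_1\Psi(\mathbf x)^2A\mathbf y,\qquad \dot{\mathbf y}=-\eta_2\Psi(\mathbf y)^2A^\top\mathbf x.\tag{2}$$
For $\eta_1=\eta_2$ this is the zero-sum case of [4, Equation (14)]. Throughout, $\eta_1,\eta_2>0$ are arbitrary and fixed, and initial strategies are fully mixed. Constants may depend on the game and the rates.

**Dynamical Systems.** A rest point is *Lyapunov stable* if each of its neighborhoods contains all forward trajectories that start close enough to it. A flow is *Poincaré recurrent* if almost every trajectory returns arbitrarily close to its initial point at arbitrarily large times.

We use the Poincaré–Dulac theorem [1, Chapter 5]. Suppose an analytic vector field has a rest point with linear part $\operatorname{diag}(\nu_1,\dots,\nu_d)$. Call a monomial $z^\alpha$ in the $j$-th equation *resonant* if $\alpha\cdot\nu=\nu_j$. For every $N$, a polynomial change of variables tangent to the identity removes all non-resonant monomials of degrees $2,\dots,N-1$. For a real field, the change can be chosen to respect complex conjugation.

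## 3 SOFT-MAX POLICY GRADIENT DYNAMICS IN SCORE COORDINATES

Let $\kappa\ge0$ and let $U\in\mathbb R^m$ be a vector of *scores*. Let $z$ be the largest real root of $\prod_j(z-U_j)=\kappa$, and define
$$w_j=z-U_j,\qquad P_\kappa(U)_j=\prod_{k\ne j}w_k,\qquad Z_\kappa(U)=\sum_jP_\kappa(U)_j.$$
We call the $w_j$ *gaps*. These quantities depend only on the class of $U$ in $H=\mathbb R^m/\mathbb R\mathbf 1$. All proofs are in the appendices.

**Lemma 3.1.** *Let $\kappa_i=1/\eta_i$. The formulas $\mathbf x=P_{\kappa_1}(U)/Z_{\kappa_1}(U)$ and $\mathbf y=P_{\kappa_2}(V)/Z_{\kappa_2}(V)$ define an analytic diffeomorphism from $H\times H$ onto the fully mixed profiles. In the time $\tau$ given by $dt=Z_{\kappa_1}(U)Z_{\kappa_2}(V)\,d\tau$, SPGD become*
$$U'=A\,P_{\kappa_2}(V),\qquad V'=-A^\top P_{\kappa_1}(U).\tag{3}$$

In the original time, $\dot U=A\mathbf y/Z_{\kappa_1}(U)$. Each agent therefore accumulates payoffs, as under RD, but at a speed set by its own strategy. Time changes of this kind are used in single-agent optimization [2]. With two agents, the two speeds cannot be removed together.

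The field (3) has zero divergence. Hence SPGD preserve the volume $Z_{\kappa_1}(U)Z_{\kappa_2}(V)\,dU\,dV$, which gives an independent proof of the statement of [4, Lemma 5.6] for zero-sum games.

## 4 ANALYSIS NEAR THE EQUILIBRIUM

Let $A\in\mathcal Z_m$ and $n=m-1$. Uniqueness of the equilibrium makes $B=\Psi(\mathbf x^*)A\Psi(\mathbf y^*)$ invertible on $\mathbf 1^\perp$. Write its singular value decomposition as
$$B=\sum_{k=1}^n\omega_k\mathbf u_k\mathbf v_k^\top,$$
where $\omega_k>0$ and $(\mathbf u_k),(\mathbf v_k)$ are orthonormal bases of $\mathbf 1^\perp$. Put $a_j=\mathbf x^*\cdot\mathbf u_j$ and $b_j=\mathbf y^*\cdot\mathbf v_j$. When the $\omega_k$ are rationally independent, define the $n\times n$ matrix $M$ by
$$M_{jk}=\frac{\omega_j\omega_k^2}{\omega_j^2-4\omega_k^2}\Big(b_j\,(\mathbf u_j\cdot\mathbf u_k^2)-a_j\,(\mathbf v_j\cdot\mathbf v_k^2)\Big)\quad(j\ne k),\qquad M_{kk}=-\frac12\sum_{j\ne k}M_{jk}.\tag{4}$$
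Squares of vectors are taken entrywise. Near the equilibrium the motion consists of $n$ oscillations, and $M_{jk}$ measures how oscillation $k$ amplifies oscillation $j$.

**Lemma 4.1.** *Suppose the $\omega_k$ are rationally independent, and let $N\ge5$. After a constant rescaling of $\tau$, there are real-analytic coordinates $\zeta\in\mathbb C^n$ centered at the equilibrium in which $r_j=|\zeta_j|$ and $r=\|\zeta\|$ satisfy*
$$r_j'=r_j\Big(\sum_kM_{jk}r_k^2+O(r^4)\Big)+O(r^N).\tag{5}$$
*At zeros of $r_j$, the derivative is one-sided.*

Call $A$ *generic* if the $\omega_k$ are rationally independent, $\det M\ne0$, and some $M_{kk}\ne0$.

**Lemma 4.2.** *For every $m\ge3$, almost every $A\in\mathcal Z_m$ is generic.*

One explicit generic game is $A=(\mathbf u_1\mathbf u_1^\top+\sqrt2\,\mathbf u_2\mathbf u_2^\top)\operatorname{diag}(1,2,2)$, where $\mathbf u_1=(1,2,-3)/\sqrt{14}$ and $\mathbf u_2=(5,-4,-1)/\sqrt{42}$. It has $\mathbf x^*=\mathbf 1/3$ and $\mathbf y^*=(\frac12,\frac14,\frac14)$.

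**Theorem 4.3.** *If $m\ge3$ and $A\in\mathcal Z_m$ is generic, then the equilibrium is not Lyapunov stable under SPGD.*

In particular, in these games no continuous conserved quantity has a strict local minimum at the equilibrium. The next theorem shows that escape is the typical behavior, and determines its time scale.

**Theorem 4.4.** *Let $m\ge3$ and let $A\in\mathcal Z_m$ be generic. Let $\mathcal B_\delta$ be the ball of profiles within distance $\delta$ of the equilibrium.*

*(i) There are $c,K>0$ such that, for all small $\delta$, no trajectory starting in $\mathcal B_\delta$ leaves $\mathcal B_{K\delta}$ before time $c\delta^{-2}$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $C$ such that, for all small $\delta$, a trajectory starting uniformly at random in $\mathcal B_\delta$ leaves $\mathcal B_{\delta^\varepsilon}$ before time $C\delta^{-2}$ with probability at least $1-\varepsilon$.*

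**Theorem 4.5.** *If $A\in\mathcal Z_3$ is generic, there is $\delta_0>0$ such that almost every trajectory is outside $\mathcal B_{\delta_0}$ at arbitrarily large times. Moreover, Theorem 4.4(ii) holds with $\mathcal B_{\delta_0}$ in place of $\mathcal B_{\delta^\varepsilon}$.*

## 5 ANALYSIS NEAR THE BOUNDARY

A trajectory that leaves the equilibrium could still return, so recurrence needs a separate argument. Let $m=3$ and let
$$A_0=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}$$
be RPS. If $J$ is the permutation matrix exchanging Paper and Scissors, then $-JA_0J=A_0$.

Dividing the scores by a large number $S$ replaces $\kappa_i$ by $\kappa_i/S^3$. This leads to the *limit system*, which is (3) with $\kappa_1=\kappa_2=0$. There each agent plays its *leader*, the action with the highest score. For $A_0$ the limit system has periodic orbits of every size, on which the agents alternately switch to a best response. After a perturbation of the game, one lap multiplies the size of the orbit by a factor $\lambda(A)$.

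**Lemma 5.1.** *There is an open Euclidean ball $\mathcal N\subset\mathcal Z_3$ centered at $A_0$ with the following properties. For $A\in\mathcal N$, the limit system has a return map to a transversal section of the form*
$$(S,\xi)\mapsto(\Lambda(\xi)S,\varphi(\xi)),$$
*where $S>0$ is the scale and $\xi\in\mathbb R^2$ is invariant under scaling. The map $\varphi$ has a fixed point $\xi(A)$ such that $\lambda(A)=\Lambda(\xi(A))$ is analytic on $\mathcal N$, and:*

*(i) both eigenvalues of $D\varphi(\xi(A))$ have modulus $\lambda(A)^{-5/2}$;*

*(ii) $\lambda(-JAJ)=1/\lambda(A)$;*

*(iii) $\lambda$ is not identically $1$.*

The zero set of a non-zero analytic function is null. Hence the open sets $\mathcal N^+=\{\lambda>1\}$ and $\mathcal N^-=\{\lambda<1\}$ each have half the measure of $\mathcal N$. By (i), a growing orbit attracts nearby shapes. This is a consequence of volume preservation, and it makes the escape robust.

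**Theorem 5.2.** *For every $A\in\mathcal N^+\cup\mathcal N^-$, and hence for almost every $A\in\mathcal N$, there is a non-empty open set $O$ of initial profiles such that almost every SPGD trajectory from $O$ converges to the boundary of $\Delta^3\times\Delta^3$. In particular, SPGD are not Poincaré recurrent.*

*If $A\in\mathcal N^+$, then along every trajectory from $O$:*

* *$\min_jx_j(t)\to0$ and $\min_jy_j(t)\to0$;*
* *neither time average converges;*
* *the regret of at least one agent satisfies $\limsup_{t\to\infty}\mathrm{Reg}(t)/t>0$.*

## 6 CONCLUSIONS AND FUTURE WORKS

In fully mixed zero-sum games, SPGD share volume preservation with RD. From three actions on they generically lose Lyapunov stability, and near RPS they generically lose recurrence.

Three questions remain open here. The first is whether Theorem 4.5 holds for $m\ge4$. The second is whether recurrence fails in almost every game of $\mathcal Z_m$. The third concerns RPS itself, which is not generic and has $\lambda=1$.

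## A APPENDIX: OMITTED PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** For $\kappa>0$ the root $z$ is simple and exceeds $\max_jU_j$, so it is analytic in $U$. The map $U\mapsto w$ is a bijection from $H$ onto $\{w>0:\prod_jw_j=\kappa\}$, with inverse $U=-w$. This set corresponds analytically to the open simplex through $x_j\propto1/w_j$. Since $P_j=\kappa/w_j$, we have $\mathbf x=P/Z$ and $x_jw_j=\kappa/Z$.

The sum of the logits is constant because $\mathbf 1^\top\Psi=0$. After adding a constant to all logits, we may therefore take $w_j=e^{-\theta_j}$. Then
$$\dot w_j=-\eta_1w_jx_j\big((A\mathbf y)_j-\mathbf x^\top A\mathbf y\big)=-\frac{(A\mathbf y)_j-\mathbf x^\top A\mathbf y}{Z_{\kappa_1}(U)}.$$
Modulo $\mathbf 1$, this reads $\dot U=AP_{\kappa_2}(V)/\big(Z_{\kappa_1}(U)Z_{\kappa_2}(V)\big)$. The second agent is treated in the same way. ∎

## B OMITTED PROOFS FROM SECTION 4

Near the equilibrium, $dt/d\tau$ is bounded above and below by positive constants, and $r$ is comparable to the distance from the equilibrium. We can therefore work with $\tau$ and $r$.

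### B.1 Proof of Lemma 4.1

**Step 1: quadratic expansion.** Let $U^*,w^*,Z_1^*$ be the first agent's quantities at the equilibrium. Choose the representative of $U-U^*$ orthogonal to $\mathbf x^*$, and put $e_j=(U_j-U_j^*)/w_j^*$. Since $1/w^*_j=\eta_1Z_1^*x_j^*$,
$$e=\eta_1Z_1^*\Psi(\mathbf x^*)(U-U^*)\in\mathbf 1^\perp,\qquad w_j/w_j^*=1-e_j+Lx_j^*$$
for a scalar $L$. These ratios have product $1$, so $L=\frac12\|e\|^2+O(\|e\|^3)$. Thus $P_{\kappa_1}(U)=Z_1^*\operatorname{diag}(\mathbf x^*)\pi$, where $\pi_j=w_j^*/w_j$ and
$$\pi=\mathbf 1+e+e^2-\tfrac12\|e\|^2\mathbf x^*+O(\|e\|^3).$$

Define $\tilde e,\tilde\pi,Z_2^*$ likewise for the second agent. Using $\Psi(\mathbf x^*)A\mathbf y^*=0$ and $\Psi(\mathbf y^*)A^\top\mathbf x^*=0$, system (3) becomes
$$e'=\eta_1Z_1^*Z_2^*B\tilde\pi,\qquad \tilde e'=-\eta_2Z_1^*Z_2^*B^\top\pi.$$
Write $e=\sqrt{\eta_1}\sum_kp_k\mathbf u_k$ and $\tilde e=\sqrt{\eta_2}\sum_kq_k\mathbf v_k$, and multiply time by $\sqrt{\eta_1\eta_2}Z_1^*Z_2^*$. We obtain
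$$p_l'=\omega_lf_l(q),\qquad q_l'=-\omega_lg_l(p),$$
where $f(q)=q+O(\|q\|^2)$ and $g(p)=p+O(\|p\|^2)$. The second derivatives at $0$ are
$$g_{l;jk}=\sqrt{\eta_1}\,(S_{ljk}-a_l\delta_{jk}),\qquad f_{l;jk}=\sqrt{\eta_2}\,(T_{ljk}-b_l\delta_{jk}).\tag{6}$$
Here $S_{ljk}=2\sum_h(\mathbf u_l)_h(\mathbf u_j)_h(\mathbf u_k)_h$, and $T$ is defined in the same way from the $\mathbf v$'s. Both tensors are fully symmetric.

**Step 2: normal form.** For a sign $\sigma$, put $z_l^\sigma=q_l+\mathrm i\sigma p_l$, so that $(z_l^\sigma)'=\omega_l(\mathrm i\sigma f_l-g_l)$. The linear part is $\mathrm i\sigma\omega_lz_l^\sigma$. The quadratic part is $\frac12\sum C^{l\sigma}_{js,ks'}z_j^sz_k^{s'}$, summed over indices $j,k$ and signs $s,s'$, with
$$C^{l\sigma}_{js,ks'}=\frac{\omega_l}{4}\big(\mathrm i\sigma f_{l;jk}+ss'g_{l;jk}\big).$$
By rational independence, the only resonant monomials in the equation of $z_j^+$ are $z_j^+$ times products of the $|z_k^+|^2$. The Poincaré–Dulac theorem gives coordinates with
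$$\zeta_j'=\zeta_j\Big(\mathrm i\omega_j+\sum_k\Gamma_{jk}|\zeta_k|^2+O(r^4)\Big)+O(r^N).\tag{7}$$
It remains to compute $\operatorname{Re}\Gamma$.

**Step 3: off-diagonal entries.** Fix $j\ne k$. The original cubic terms have purely imaginary coefficients, because $q=(z^++z^-)/2$ and $p=(z^+-z^-)/(2\mathrm i)$. They do not contribute to $\operatorname{Re}\Gamma$.

The substitution $z=\zeta+h(\zeta)$ that removes the quadratic terms creates the cubic term $C(\zeta,h(\zeta))$. Later substitutions do not change resonant cubic coefficients. In $h^{l\sigma}$, the product of two distinct variables with total frequency $\nu$ has as coefficient the corresponding entry of $C^{l\sigma}$ divided by $\mathrm i(\nu-\sigma\omega_l)$.

To form $\zeta_j^+\zeta_k^+\zeta_k^-$, one of the three factors is taken outside $h$. If this factor is $\zeta_k^s$, then $\nu=\nu_s:=\omega_j-s\omega_k$, and the contribution to $\operatorname{Re}\Gamma_{jk}$ is
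$$\sum_{l,\sigma}\frac{\operatorname{Im}\big(C^{j+}_{ks,l\sigma}\,C^{l\sigma}_{j+,k(-s)}\big)}{\nu_s-\sigma\omega_l}=\sum_l\frac{\omega_j\omega_l}{16}\,s\,\big(g_{j;kl}f_{l;jk}-f_{j;kl}g_{l;jk}\big)\frac{2\nu_s}{\nu_s^2-\omega_l^2}.$$
If the outside factor is $\zeta_j^+$, the imaginary part in the numerator is again independent of $\sigma$. Now $\nu=0$, so the two values of $\sigma$ cancel.

By (6) and the symmetry of $S$ and $T$,
$$g_{j;kl}f_{l;jk}-f_{j;kl}g_{l;jk}=\sqrt{\eta_1\eta_2}\;\delta_{kl}\,(b_jS_{jkk}-a_jT_{jkk}).$$
Also,
$$\sum_{s=\pm}\frac{s\nu_s}{\nu_s^2-\omega_k^2}=\frac{\omega_j-\omega_k}{\omega_j(\omega_j-2\omega_k)}-\frac{\omega_j+\omega_k}{\omega_j(\omega_j+2\omega_k)}=\frac{2\omega_k}{\omega_j^2-4\omega_k^2}.$$
Combining these identities gives $\operatorname{Re}\Gamma_{jk}=\frac12\sqrt{\eta_1\eta_2}\,M_{jk}$.

**Step 4: diagonal entries.** By Lemma 3.1, the flow (7) preserves a smooth positive density $D$. Its divergence therefore equals $-(\log D)'$. The quadratic part of the divergence is
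$$2\sum_k\Big(\operatorname{Re}\Gamma_{kk}+\sum_j\operatorname{Re}\Gamma_{jk}\Big)|\zeta_k|^2.$$
Since (7) has no quadratic terms, the quadratic part of $(\log D)'$ is the derivative of a quadratic form along the linear rotation. It contains no monomial $|\zeta_k|^2$. Hence $2\operatorname{Re}\Gamma_{kk}=-\sum_{j\ne k}\operatorname{Re}\Gamma_{jk}$, and so $\operatorname{Re}\Gamma=\frac12\sqrt{\eta_1\eta_2}\,M$.

Rescaling $\zeta$ removes the positive factor, and (7) gives (5). ∎

### B.2 Proof of Lemma 4.2

If $A\in\mathcal Z_m$ has value $\mathrm{val}$, then
$$A=\operatorname{diag}(\mathbf x^*)^{-1}B\operatorname{diag}(\mathbf y^*)^{-1}+\mathrm{val}\cdot\mathbf 1\mathbf 1^\top.$$
So $A$ is a smooth function of $\mathrm{val},\mathbf x^*,\mathbf y^*,\omega$ and the two orthonormal bases. These parameters form a manifold of dimension $1+3n+n(n-1)=m^2$. Smooth maps between manifolds of equal dimension send null sets to null sets. It therefore suffices to show that almost all parameters give a generic game.

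Almost every $\omega$ is rationally independent. Since $m\ge3$, almost every $\mathbf u_k$ has at least three distinct entries, so $\mathbf u_k^2\notin\operatorname{span}(\mathbf 1,\mathbf u_k)$. In a uniformly random basis, given $\mathbf u_k$, each other $\mathbf u_j$ is uniform on the unit sphere of $\{\mathbf 1,\mathbf u_k\}^\perp$. Thus $\mathbf u_j\cdot\mathbf u_k^2\ne0$ for all $j\neq k$, almost surely.

Fix such frequencies and bases. Then $M_{11}\det M$ is a polynomial in $(a,b)$, and $(a,b)$ are affine coordinates for $(\mathbf x^*,\mathbf y^*)$. Evaluate it at $a=0$ and $b=(1,b_2,0,\dots,0)$ with $b_2\ne0$. All off-diagonal entries in rows $1$ and $2$ are non-zero, and all other off-diagonal entries vanish. Therefore $M_{11}=-M_{21}/2\ne0$, and
$$\det M=-\tfrac34M_{12}M_{21}\prod_{k\ge3}\Big(-\tfrac12(M_{1k}+M_{2k})\Big).$$
This is non-zero for all but finitely many $b_2$. The polynomial is thus non-zero almost everywhere, and Fubini's theorem finishes the proof. ∎

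### B.3 Proof of Theorem 4.3

Relabel so that $M_{11}\ne0$.

**Case $M_{11}>0$.** Let $\mu=\max_{j,k}|M_{jk}|$. Choose an integer $K\ge2$ with $KM_{11}>\mu$, and apply Lemma 4.1 with $N=K+3$. Put $r_\perp=(r^2-r_1^2)^{1/2}$.

In the region $r_\perp\le r_1^K$, equation (5) gives $r_1'=(M_{11}+o(1))r_1^3$ as $r_1\to0$. On its boundary $r_\perp=r_1^K$,
$$r_\perp'\le(\mu+o(1))r_1^{K+2},\qquad (r_1^K)'=(KM_{11}+o(1))r_1^{K+2}.$$
So there is $r_0>0$ such that, while $0<r_1\le r_0$, trajectories cannot leave this region and satisfy $r_1'\ge M_{11}r_1^3/2$. Hence trajectories starting arbitrarily close to the equilibrium reach $r_1=r_0$.

**Case $M_{11}<0$.** The same argument in reversed time gives points arbitrarily close to the equilibrium whose backward trajectories reach $r_1=r_0$.

Suppose the equilibrium were stable. Then the union $G$ of the forward trajectories of a small open ball would be an open, forward-invariant subset of $\{r<r_0/2\}$. Every forward image of $G$ has the same finite invariant volume as $G$, so it is dense in $G$. The flow therefore maps the compact set $\overline G$ onto itself. Backward trajectories from $G$ then stay in $\{r\le r_0/2\}$, a contradiction. ∎

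### B.4 Proof of Theorem 4.4

By (5), $|r'|\le Cr^3$. Thus $r^{-2}$ has bounded derivative, which proves (i).

For (ii), put $\rho=\delta^{\varepsilon/2}$ and choose $N$ with $\varepsilon(N-4)\ge2n+3$. For small $\delta$, it suffices to show that $r$ reaches $\rho$ in time $O(\delta^{-2})$ with probability at least $1-\varepsilon$. Constants below may depend on $\varepsilon$, but not on $\delta$.

**Step 1: an increasing function.** Since $M$ is invertible, there is $\mathbf c\in\mathbb R^n$ with $\sum_jc_jM_{jk}=1$ for every $k$. Define
$$W=\sum_jc_j\log(r_j/\delta).$$
Use the clock $ds=r^2d\tau$, and let $s^*\le\infty$ be the first time at which $r=\rho$. Before $s^*$, equation (5) gives
$$\Big|\frac{d\log r}{ds}\Big|\le C,\qquad\Big|\frac{dr_j}{ds}\Big|\le Cr_j+C\rho^{N-2},\qquad\frac{dW}{ds}=1+O(\rho^2)+O\Big(\frac{\rho^{N-2}}{\min_jr_j}\Big).\tag{8}$$
Let $F=\{r\le\rho,\ \min_jr_j\le\rho^{N-4}\}$. Suppose the trajectory is outside $F$ at an integer time. For small $\delta$, the second bound keeps $\min_jr_j\ge\rho^{N-3}$ until the next integer time, or until $s^*$. On that interval $dW/ds\ge1/2$.

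**Step 2: a volume bound.** The initial distribution has density $O(\delta^{-2n})$ and is supported in $\{r\le C\delta\}$. Choose $L$ so that the event
$$\Omega=\{\delta/L\le r_j(0)\le L\delta\text{ for all }j\}$$
has probability at least $1-\varepsilon/3$. On $\Omega$ we have $|W(0)|\le W_0:=\|\mathbf c\|_1\log L$.

In the clock $s$, the flow preserves a measure whose density is comparable to $r^2$. Hence, for every $s$ and every Borel set $E$,
$$\Pr\big(\Omega,\ s<s^*,\ \zeta(s)\in E\big)\le C\delta^{-2n-2}\int_Er^2\,d\zeta.\tag{9}$$
For $E=F$ the right side is at most $C\delta^{-2n-2}\rho^{2(N-4)}\le C\delta$.

Let $\nu=1/(4\|\mathbf c\|_1)$ and $\gamma=\nu/(2n)$. For integers $l\ge1$, put
$$E_l=\{r\le\delta e^{\gamma l},\ W\ge l/4\}.$$
In $E_l$ some $j$ satisfies $|\log(r_j/\delta)|\ge\nu l$. Since $\gamma<\nu$, this forces $r_j\le\delta e^{-\nu l}$. For $E=E_l$, the right side of (9) is therefore at most $Ce^{(2n\gamma-2\nu)l}=Ce^{-\nu l}$.

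**Step 3: conclusion.** Choose an integer $l_0\ge\max(1,4W_0)$ with $\sum_{l\ge l_0}Ce^{-\nu l}\le\varepsilon/3$, and put $l_1=\lceil\gamma^{-1}\log(1/\delta)\rceil$. Note that $\delta l_1\to0$. By a union bound, for small $\delta$ the following hold together with probability at least $1-\varepsilon$:

* $\Omega$ occurs;
* $\zeta(l)\notin F$ for all integers $0\le l\le l_1$ with $l<s^*$;
* $\zeta(l)\notin E_l$ for all integers $l_0\le l\le l_1$ with $l<s^*$.

For the integers in the last item, Step 1 gives $W(l)\ge l/2-W_0\ge l/4$, and hence $r(l)>\delta e^{\gamma l}$. At $l=l_1$ this would give $r>1$, so $s^*\le l_1$.

The first bound in (8) now gives $r(s)\ge c\delta e^{\gamma s}$ on all of $[0,s^*]$. The elapsed time $\tau$ is $\int_0^{s^*}r^{-2}ds=O(\delta^{-2})$. ∎

### B.5 Proof of Theorem 4.5

Here $n=2$ and $\det M=-\frac34M_{12}M_{21}\ne0$. Put $X=M_{21}r_1^2$ and $Y=M_{12}r_2^2$. By (4) and (5),
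$$X'=X(2Y-X)+O(r^6),\qquad Y'=Y(2X-Y)+O(r^6).$$
For $W=-2X^3+3X^2Y+3XY^2-2Y^3$, direct expansion gives
$$W'=6(X^2-XY+Y^2)^2+O(r^{10})\ge cr^8$$
on some ball $\{r\le r_0\}$.

A trajectory that stays in this ball forever has $\int r^8d\tau<\infty$. Since $r'$ is bounded, it has $r\to0$. For any $\rho>0$, the set of such initial points is the increasing union, over $l$, of those with $r(\tau)\le\rho$ for all $\tau\ge l$. Each of these sets has invariant volume at most that of $\{r\le\rho\}$. Letting $\rho\to0$ shows that the set is null. Its preimages at integer times are null too, which proves the first claim.

For the second claim, use the coordinates of Appendix B.4, and consider a trajectory from $\mathcal B_\delta$ that reaches $r=\rho=\delta^{\varepsilon/2}$. Crossing $\rho/2\le r\le\rho$ takes time at least $c\rho^{-2}$, so $W$ gains at least $c\rho^6$. Since $W(0)=O(\delta^6)$, we then have $W\ge c'\rho^6$ for small $\delta$.

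From then on $W'\ge cW^{4/3}$, because $|W|\le Cr^6$. Thus $W^{-1/3}$ decreases at a rate bounded below, and the trajectory leaves the ball within a further time $O(\rho^{-2})=O(\delta^{-2})$. This last argument uses only that $r$ reaches order $\rho$, so it can be run in the fixed coordinates with $N=5$. Hence $\delta_0$ does not depend on $\varepsilon$. ∎

## C OMITTED PROOFS FROM SECTION 5

For $\kappa=0$ the gaps are $w_j=\max_kU_k-U_j$. Then $Z_0(U)$ is the product of the two non-leading gaps, and $P_0(U)$ is $Z_0(U)$ times the unit vector of the leader. The map $P_0$ is locally Lipschitz.

For $\kappa>0$, the root $z$ satisfies $0\le z-\max_kU_k\le\kappa^{1/3}$. Consequently
$$P_\kappa\to P_0\ \text{ locally uniformly as }\kappa\to0,\qquad P_\kappa(SU)=S^2P_{\kappa/S^3}(U).\tag{10}$$
In the limit system we still define $t$ by $dt=Z_0(U)Z_0(V)\,d\tau$.

### C.1 Proof of Lemma 5.1

**Step 1: the cycle.** Label the six actions by $i$ modulo $6$. Even labels belong to the first agent and odd labels to the second. Action $i$ is Rock, Paper or Scissors according as $i\equiv0,1,2\pmod3$.

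Let $h_i$ and $d_i$ be the payoffs to the owner of $i$ against $i-1$ and against $i+3$, respectively. Then $d_{i+3}=-d_i$, and these nine numbers determine $A$. RPS has $h_i=1$ and $d_i=0$. Put
$$\alpha_i=h_i+h_{i-1},\qquad\beta_i=(h_i+d_{i-1})/\alpha_i.$$

In *phase $i$* the leaders are $i$ and $i-1$, so action $i$ leads during phases $i$ and $i+1$. Subtracting payoffs shows that its owner's gaps satisfy
$$w_{i-2}w_{i+2}\,\frac{d}{dt}(w_{i-2},w_{i+2})=\begin{cases}\alpha_i\,(1,\beta_i)&\text{in phase }i,\\-\alpha_{i+2}\,(1-\beta_{i+2},1)&\text{in phase }i+1.\end{cases}$$
The gaps therefore move along two segments,
$$(0,c_i)\to(R_i,Q_i)\to(c_{i+2},0),$$
after which $i+2$ becomes the leader. Let $T_i$ be the duration of phase $i$ in the time $t$. Integrating along the segments gives
$$\begin{aligned}c_i&=Q_i-\beta_iR_i,& T_i&=\frac{R_i^2(3Q_i-\beta_iR_i)}{6\alpha_i},\\ c_{i+2}&=R_i-(1-\beta_{i+2})Q_i,\quad& T_{i+1}&=\frac{Q_i^2\big(3R_i-(1-\beta_{i+2})Q_i\big)}{6\alpha_{i+2}}.\end{aligned}\tag{11}$$

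Near RPS, positive solutions of (11) describe actual trajectories of the limit system. Indeed, no gap vanishes inside a phase. At the start of phase $i$, the score of $i$ overtakes that of $i-2$ with $\tau$-derivative $\alpha_iR_{i-1}Q_{i-1}>0$. So every switch is transversal, the field never vanishes along the path, and each phase takes finite time $\tau$.

For RPS, one solution is $R_i=Q_i=1$, $c_i=1/2$, $T_i=5/24$. We work near it and its rescalings.

**Step 2: the return map.** From (11),
$$\det\frac{\partial(c_i,T_i)}{\partial(R_i,Q_i)}=-\frac{R_iQ_i}{\alpha_i},\qquad\det\frac{\partial(c_{i+2},T_{i+1})}{\partial(R_i,Q_i)}=\frac{R_iQ_i}{\alpha_{i+2}}.$$
The state at the start of phase $i$ is $(c_i,R_{i-1},Q_{i-1})$, so we may use $(c_i,c_{i+1},T_i)$ as its coordinates. The passage to $(c_{i+1},c_{i+2},T_{i+1})$ is analytic in the state and in $A$, with absolute Jacobian $\alpha_i/\alpha_{i+2}$. The composition of six passages thus has absolute Jacobian $1$.

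This return map commutes with scaling of the scores, under which $c_0,c_1,T_0$ have degrees $1,1,3$. With $S=c_0$ and $\xi=(c_1/c_0,T_0/c_0^3)$, it has the stated form. Since $dc_0\,dc_1\,dT_0=S^4\,dS\,d\xi$, we get
$$\Lambda^5\,|\det D\varphi|=1.\tag{12}$$

At the RPS solution, let $\hat R,\hat Q$ be the variations of $\log R_i,\log Q_i$. The logarithms of $c_i,c_{i+2},T_i,T_{i+1}$ vary by
$$2\hat Q-\hat R,\qquad2\hat R-\hat Q,\qquad(9\hat R+6\hat Q)/5,\qquad(6\hat R+9\hat Q)/5.$$
In logarithmic coordinates, each passage therefore has derivative
$$\begin{pmatrix}0&1&0\\-7/8&0&5/8\\3/8&0&7/8\end{pmatrix},$$
with characteristic polynomial $(\mu-1)(\mu^2+\mu/8+1)$. The eigenvalue $1$ belongs to the scaling direction. The other two, $\mu^{\pm1}$, lie on the unit circle. They are not roots of unity, because their sum $-1/8$ is not an algebraic integer.

Thus the eigenvalues $\mu^{\pm6}$ of $D\varphi$ are not real. The implicit function theorem gives a locally unique analytic fixed point $\xi(A)$. Its eigenvalues remain complex conjugate for $A$ near $A_0$, so (12) proves (i).

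**Step 3: symmetry.** Replacing $A$ by $-A$ reverses time, and conjugation by $J$ relabels $i$ as $-i$. The self-similar trajectory of $A$ with data $(R_i,Q_i)$ thus gives one of $-JAJ$ with data $(Q_{-i},R_{-i})$ and growth factor $1/\lambda(A)$. Local uniqueness of the fixed point proves (ii).

**Step 4: the factor is not constant.** Let $f_i=\cos(i\pi/3)$, and consider the games
$$h_i=1+\epsilon f_i,\qquad d_i=\epsilon f_i.$$
With $k_i=(f_i+f_{i-1})/2$, we have $\alpha_i=2(1+\epsilon k_i)$ and $1-\beta_i=1/\alpha_i$. Let $\sigma$ be the shift $(\sigma k)_i=k_{i+1}$ on $6$-periodic sequences. With sums and inner products over one period,
$$\sigma^2k=\sigma k-k,\qquad\sum_ik_i=0,\qquad\langle k,\sigma k\rangle=\tfrac12\|k\|^2>0.$$

Suppose $\lambda\equiv1$. Then (11) has a $6$-periodic solution, analytic in $\epsilon$, with $R_i=Q_i=1$ at $\epsilon=0$. Define the following quantities, all $O(\epsilon)$:
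$$\varrho_i=\log(R_i/Q_i),\qquad X_i=\log(2\beta_i)+\varrho_i,\qquad Y_i=\log\big(2(1-\beta_{i+2})\big)-\varrho_i.$$
Define also
$$\psi_1(X)=\log(2-e^X)=-X-X^2+O(X^3),\qquad\psi_2(X)=\log\frac{6-e^X}{5}=-\frac X5-\frac{3X^2}{25}+O(X^3).$$
System (11) gives two expressions for $c_{i+2}$ and two for $T_{i+1}$. Equating them yields
$$\log Q_{i+2}+\psi_1(X_{i+2})=\log Q_i+\varrho_i+\psi_1(Y_i),\tag{13}$$
$$3\log Q_{i+1}+2\varrho_{i+1}+\psi_2(X_{i+1})-\log\alpha_{i+1}=3\log Q_i+\varrho_i+\psi_2(Y_i)-\log\alpha_{i+2}.\tag{14}$$

Put $D=\sum_i\log\frac{\beta_i}{1-\beta_i}$ and $E=\sum_i(X_i^2-Y_i^2)$. Note that $\sum_i(X_i-Y_i)=2\sum_i\varrho_i+D$. Summing (13) and (14) over a period gives
$$3\sum_i\varrho_i+D+E=O(\epsilon^3),\qquad15\sum_i\varrho_i-5D-3E=O(\epsilon^3).$$
Hence
$$5D+4E=O(\epsilon^3).\tag{15}$$

We now compute both terms. First,
$$D=\sum_i\log(1+2\epsilon k_i)=-2\epsilon^2\|k\|^2+O(\epsilon^3).$$
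Next, write $\varrho=\epsilon p+O(\epsilon^2)$ and $\log Q=\epsilon q+O(\epsilon^2)$. To first order, $X=\epsilon(p+k)$ and $Y=-\epsilon(p+\sigma^2k)$. So (13) and (14) give
$$(\sigma^2-1)q=(\sigma^2+2)p+2\sigma^2k,\qquad15(\sigma-1)q=(6-9\sigma)p+(6\sigma-4\sigma^2)k.$$
Eliminating $q$,
$$(24\sigma^2+3\sigma+24)\,p=\sigma(6-28\sigma-4\sigma^2)k=\sigma(10-32\sigma)k.$$
The operator on the left is invertible, since the roots of its polynomial are not roots of unity. On $\operatorname{span}(k,\sigma k)$ it equals $27\sigma$. Thus $p=(10-32\sigma)k/27$, and
$$E=2\epsilon^2\big\langle p,(2-\sigma)k\big\rangle+O(\epsilon^3)=\tfrac{10}{9}\epsilon^2\|k\|^2+O(\epsilon^3).$$
Therefore $5D+4E=-\frac{50}{9}\epsilon^2\|k\|^2+O(\epsilon^3)$. This contradicts (15) and proves (iii). ∎

### C.2 Proof of Theorem 5.2

**Step 1: escape for $A\in\mathcal N^+$.** By Lemma 5.1(i), $\varphi$ is a contraction near $\xi(A)$ in a suitable norm. Choose a small closed ball $\mathcal K$ around $\xi(A)$ and a number $\lambda_0>1$ such that $\varphi(\mathcal K)\subset\operatorname{int}\mathcal K$ and $\Lambda>\lambda_0$ on $\mathcal K$.

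The section lies in the hyperplane where actions $0$ and $-2$ have equal scores. We use the same section and coordinates for the true system (3).

Start the true system at $(S,\xi)$ with $\xi\in\mathcal K$. Divide the scores by $S$ and multiply $\tau$ by $S$. By (10), the result solves (3) with parameters $\kappa_i/S^3$ and initial point $(1,\xi)$. The limit field is locally Lipschitz. By Gronwall's inequality, the rescaled trajectory converges to the limit trajectory as $S\to\infty$, over slightly more than one lap and uniformly in $\xi$.

The limit trajectory crosses the section transversally. The true trajectory therefore returns to it at
$$\big(S(\Lambda(\xi)+o(1)),\ \varphi(\xi)+o(1)\big),$$
uniformly in $\xi\in\mathcal K$.

For large $S_0$, the set $\{S>S_0,\ \xi\in\operatorname{int}\mathcal K\}$ is thus mapped into itself, and successive scales satisfy $S_{j+1}\ge\lambda_0S_j$. The true field is transversal to this set, so flowing it for a short time gives a non-empty open set $O$.

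On the limit laps with $\xi\in\mathcal K$, both score vectors stay away from $0\in H$. Hence both $U$ and $V$ tend to infinity along every trajectory from $O$. The laps exhaust the time axis $t$, because the logits have bounded speed. By Lemma 3.1, both strategies converge to the boundary of the simplex.

**Step 2: averages and regret for $A\in\mathcal N^+$.** We have
$$dt=Z_{\kappa_1}(U)Z_{\kappa_2}(V)\,d\tau,\qquad\mathbf x\,dt=P_{\kappa_1}(U)Z_{\kappa_2}(V)\,d\tau.$$
After division by $S_j^3$, these integrals over any part of lap $j$ differ by $o(1)$ from those of the limit system. The total time elapsed by the end of lap $j$ is therefore $O(S_j^3)$. Moreover, for each of the first agent's three actions, lap $j$ contains an interval of length at least $cS_j^3$ on which the average of $\mathbf x$ is within $o(1)$ of that pure action.

If $\bar{\mathbf x}(t)$ converged, the averages over all these intervals would have the same limit, which is impossible. The same argument applies to $\bar{\mathbf y}$.

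The bracket in (1) is continuous, non-negative, and zero only at the unique equilibrium. Since the averages do not converge, its limit superior is positive. Thus $\limsup_t\mathrm{Reg}(t)/t>0$ for at least one agent.

**Step 3: the case $A\in\mathcal N^-$.** Apply Step 1 to $-JAJ\in\mathcal N^+$. This gives a non-empty open set $O$ whose trajectories under $A$ converge to the boundary as $t\to-\infty$. We show that almost all of them also do so as $t\to+\infty$.

Let $\Phi$ be the time-one map of SPGD. It is invertible and preserves the volume of Section 3. Fix a compact set $G$ of fully mixed profiles. Let $G_j$ consist of the points of $G$ that have exactly $j$ visits to $G$ at negative integer times. These sets are disjoint and $G$ has finite volume, so $\operatorname{vol}(G_j)\to0$.

The $j$-th return map is a volume-preserving bijection from the points of $G_0$ that return at least $j$ times onto $G_j$. Hence almost every point of $G_0$ returns only finitely often. Every $\Phi$-orbit through $O$ that meets $G$ has a first visit, and so passes through $G_0$. Therefore almost every point of $O$ visits $G$ at only finitely many integer times.

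Finally, exhaust the fully mixed profiles by countably many compact sets. Almost every trajectory from $O$ converges to the boundary along integer times. Since the logits have bounded speed, it does so along all times. ∎
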